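# The Bernstein–von Mises theorem in nonparametric competing risks regression: a dimension threshold for neutral to the right priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neutral to the right priors are the standard conjugate priors of event history analysis. We determine how many continuous covariates they can accommodate when the hazards have no parametric structure and censoring depends on the covariates. The targets are the marginal cumulative incidence functions on a finite time window. Hazards are bounded, and the covariate density on $[0,1]^d$ is bounded away from zero and infinity. For $d\le3$ and Lipschitz hazards, a sequence of stratified beta process priors satisfies a functional Bernstein–von Mises theorem with the efficient covariance. For $d\ge5$ the theorem fails, at some law with analytic hazards, for every sequence of neutral to the right priors. Here the Lévy intensity need only be absolutely continuous in time, and the failure hazards, covariate law and censoring law are a priori independent. For $d=4$, no such sequence combines the theorem with a posterior mean whose bias is uniformly $o(n^{-1/2})$. For all $d\ge4$ the best attainable contraction exponent is exactly $2/d$.

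*MSC:* 62F15, 62G20, 62N02

*Keywords:* Bayesian nonparametrics; Bernstein–von Mises theorem; Beta process; Competing risks; Covariate-dependent censoring; Neutral to the right process

## 1. Introduction

A Bernstein–von Mises (BvM) theorem justifies reading credible sets as efficient confidence sets. In event history analysis, much of this theory concerns neutral to the right (NTR) priors, under which the cumulative hazard has independent increments (Doksum, 1974; Hjort, 1990). Kim and Lee (2004) treated right-censored data. Kim (2006) and De Blasi and Hjort (2007) treated proportional hazards regression. De Blasi and Hjort (2009) treated competing risks, by factorizing each cause-specific hazard into an overall hazard and a parametric conditional probability of the cause. Non-conjugate priors for a single hazard are studied by Castillo and van der Pas (2021).

De Blasi and Hjort (2009) proposed two extensions: including covariates, and a fully nonparametric analysis based on the spatial NTR processes of James (2006). In all the results above, covariates are absent or act through a finite-dimensional parameter. NTR priors with more flexible covariate dependence have since been constructed (Epifani and Lijoi, 2010; Riva-Palacio et al., 2022). To our knowledge it has remained unknown whether any NTR prior gives valid root-$n$ inference when the effect of continuous covariates is unrestricted. The question matters most when censoring depends on the covariates, since they must then be modeled even to estimate a marginal probability.

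In this paper we show that the answer is governed by the number $d$ of covariates. Our main result is a lower bound for the whole NTR class defined in Section 4. The Lévy measure may be any measure on functions of the covariates, and it may change with time and with the sample size. Nevertheless, for each $\rho>2/d$, the posterior of the marginal survival probability fails to contract at rate $n^{-\rho}$ at some member of a fixed parametric family with analytic hazards. A stratified beta process attains the exponent $\min(1/2,2/d)$ at all laws with bounded Lipschitz hazards and a covariate density bounded above and below. It satisfies the BvM theorem at these laws when $d\le3$.

The order $n^{-2/d}$ is familiar from the bias of particular matching estimators (Abadie and Imbens, 2006). Jin (2026) finds a boundary at $d=4$ for matching without replacement, and Holzmann and Meister (2024) construct corrected estimators that are root-$n$ consistent in higher dimension. Our bound concerns no particular smoother, and it does not assume that the posterior borrows information locally. It also differs from the negative result of Robins and Ritov (1997), which relies on the absence of smoothness.

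The proof starts from the factorization of De Blasi and Hjort, with censoring treated as one more cause. We hold the overall exit hazard fixed and vary only the conditional probability that an exit is a failure. Every NTR posterior draw then becomes a completely monotone function of the set of failures. Such a function can reproduce the exponential dependence of survival on the hazard only by multiplying information from distinct individuals. Their covariates are too far apart for this to be done without bias.

For the positive result, Hölder exponents $\beta,\gamma\le1$ of the failure and censoring hazards suffice when $\beta+\gamma>d/2$. In the simpler problem of a mean response missing at random, Ray and van der Vaart (2020) asked whether a posterior can reach this minimal condition. Their results assume outcome smoothness above $d/2$. Breunig et al. (2025) obtain double robustness by adjusting both prior and posterior with pilot estimators. We use the ordinary posterior and do not model censoring.

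## 2. Nonparametric competing risks regression

Let $T$ be a failure time, $D\in\{1,\dots,k\}$ its cause, and $Z\in[0,1]^d$ a covariate with law $Q$. Given $Z=z$, the cause-specific hazards are $\alpha_j(t,z)$, $j=1,\dots,k$. The censoring time $T^c$ is independent of $(T,D)$ given $Z$ and has hazard $\alpha_0(t,z)$.

For a fixed $\tau<\infty$, we observe $n$ independent copies of $O=(Z,X,\Delta)$. Here $X=\min(T,T^c,\tau)$, and $\Delta=D$ if a failure is observed, while $\Delta=0$ otherwise. Put

$$S(t|z)=e^{-\sum_{j\ge1}\int_0^t\alpha_j(s,z)ds},\qquad G(t|z)=e^{-\int_0^t\alpha_0(s,z)ds},\qquad y=SG,$$

$$P_j(s,t|z)=\frac1{S(s|z)}\int_s^tS(v|z)\alpha_j(v,z)\,dv.\tag{1}$$

The quantities of interest are the marginal cumulative incidence functions $F=(F_1,\dots,F_k)$ and the marginal survival probability $\theta$:

$$F_j(t)=\int P_j(0,t|z)\,Q(dz),\qquad \theta=1-\sum_{j=1}^kF_j(\tau).$$

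Write $Y(t)=I\{X\ge t\}$, $N_l(t)=I\{X\le t,\,X<\tau,\,\Delta=l\}$ and $M_l(t)=N_l(t)-\int_0^tY(s)\alpha_l(s,Z)ds$. The efficient influence function of $F_j(t)$ is

$$\psi_{jt}(O)=P_j(0,t|Z)-F_j(t)+\sum_{l=1}^k\int_0^t\frac{I\{l=j\}-P_j(s,t|Z)}{G(s|Z)}\,dM_l(s),\tag{2}$$

see van der Laan and Robins (2003). Let $\mathbb W$ be the centered Gaussian process with covariance $\mathrm E\psi_{jt}\psi_{j't'}$, and let $\|\cdot\|$ be the supremum over $j\le k$ and $t\le\tau$.

Denote a posterior draw of $F$ by $F^*$. We say that the *BvM theorem holds* at a given law if

$$\sqrt n\Big(F^*-F-\frac1n\sum_{i=1}^n\psi(O_i)\Big)\,\Big|\,\text{data}\ \to_d\ \mathbb W\quad\text{in probability},\tag{3}$$

in the bounded Lipschitz metric associated with $\|\cdot\|$. The posterior of $\theta$ *contracts at rate* $\varepsilon_n$ if $\theta^*-\theta=O_p(\varepsilon_n)$ under the joint law of the data and the draw. Statement (3) implies contraction at rate $n^{-1/2}$.

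Section 3 studies a stratified estimator, and Section 4 defines the priors. Section 5 states the main results, which are proved in Section 6. Section 7 treats a prior that does not depend on $n$.

## 3. Asymptotics for stratified estimation

Partition $[0,1]^d$ into $m=h^{-d}$ cubes of side $h$, called cells. We write $i\in b$ when $Z_i$ lies in cell $b$. For a constant $\Lambda\ge1$, we use the following conditions.

**(A)** $Q$ has a density with values in $[1/\Lambda,\Lambda]$, and $\alpha_0,\dots,\alpha_k$ are measurable and bounded by $\Lambda$.

**(B)** For some $\beta,\gamma\in(0,1]$, all $j\ge1$ and all $t,z,z'$,
$$|\alpha_j(t,z)-\alpha_j(t,z')|\le\Lambda|z-z'|^\beta,\qquad|\alpha_0(t,z)-\alpha_0(t,z')|\le\Lambda|z-z'|^\gamma.$$

**(C)** $m\to\infty$ and $m=O(n/\log^2n)$.

Let $\xi_1,\dots,\xi_n$ be weights independent of the data. They are either all equal to one or independent standard exponentials. With $0/0=0$, set

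$$R_b(s)=\sum_{i\in b}\xi_iY_i(s),\qquad \widehat A_l(t|b)=\int_0^t\frac{\sum_{i\in b}\xi_i\,dN_{il}(s)}{R_b(s)},\qquad l=0,\dots,k.$$

Let $\widehat S(\cdot|b)$ and $\widehat G(\cdot|b)$ be the product-limit estimators built from $\sum_{j\ge1}\widehat A_j$ and $\widehat A_0$, respectively. Define

$$\widehat F_j(t|b)=\int_0^t\widehat S(s-|b)\,d\widehat A_j(s|b),\qquad F_j^\xi(t)=\frac{\sum_bR_b(0)\widehat F_j(t|b)}{\sum_i\xi_i}.$$

With unit weights this is the stratified Aalen–Johansen estimator, denoted by $\widehat F_n$. See Murray and Tsiatis (1996) for stratification with a fixed number of cells.

The hazards seen at the level of cells are

$$\bar\alpha_l(t,b)=\frac{\mathrm E[y(t|Z)\alpha_l(t,Z)\mid Z\in b]}{\mathrm E[y(t|Z)\mid Z\in b]},\qquad l=0,\dots,k.\tag{4}$$

A bar over a quantity from Section 2 means that $\bar\alpha$ replaces $\alpha$. The joint law of $(X,\Delta)$ and the cell of $Z$ is the same under both sets of hazards.

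**Theorem 1.** *Under* (A) *and* (C), *for either choice of weights,*

$$\mathrm E\Big\|\sqrt n(F^\xi-\bar F)-n^{-1/2}\sum_i\xi_i\psi(O_i)\Big\|\to0.\tag{5}$$

*Moreover, $\|\mathrm EF^\xi-\bar F\|=o(n^{-1/2})$ uniformly over the laws satisfying* (A). *If $\alpha_0$ does not depend on $z$, then $\bar F=F$. Under* (B), *$\|\bar F-F\|\le Ch^{\beta+\gamma}$, where $C$ depends only on $\Lambda,\tau,k,d$.*

Product bounds for the bias of plug-in estimators are known in other models (Newey and Robins, 2018). What we need here is that (5) holds with only about $\log^2n$ individuals per cell, although the estimator is nonlinear.

## 4. Bayesian inference

Let $\mathcal U$ be a standard Borel space whose elements index functions $u=(u_1,\dots,u_k)$ on $[0,1]^d$. We require $u_j\ge0$, $|u|:=\sum_ju_j\le1$, and joint measurability in $(u,z)$. An *NTR prior* specifies the cumulative cause-specific hazards as

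$$A_j(t|z)=\int_0^ta_j(s,z)\,ds+\sum_{(s,u):\,s\le t}u_j(z).\tag{6}$$

The drift $a_j\ge0$ is deterministic. The points $(s,u)$ form a Poisson process on $(0,\tau]\times\mathcal U$ with $\sigma$-finite intensity $ds\,\nu_s(du)$, and $\mathrm EA_j(\tau|z)<\infty$ for each $z$. This is the usual Lévy representation without fixed jumps, except that each jump is now a function of the covariate. The law of $(T,D)$ given $z$ is obtained by product integration.

Throughout, $A$, $Q$ and the censoring law are a priori independent. The prior on $Q$ is arbitrary and may be degenerate at the true covariate law. The posterior of $Q$ then depends only on $Z_1,\dots,Z_n$, and the censoring model plays no role.

For a failure $i$, define the measure

$$a_{\Delta_i}(X_i,Z_i)\,\delta_0(du)+u_{\Delta_i}(Z_i)\prod_{l:X_l>X_i}\{1-|u(Z_l)|\}\,\nu_{X_i}(du),\tag{7}$$

where $\delta_0$ is the point mass at the zero function. Let $\ell_i$ be its total mass. As part of the definition of an NTR prior, we require $0<\ell_i<\infty$ almost surely under the sampling laws considered, so that Bayes' formula applies. The following is the conjugacy property of Hjort (1990), Kim (1999) and James (2006) in the present notation.

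**Proposition 1.** *When there are no ties before $\tau$, the posterior of $A$ is the sum of the following independent parts: the drift $a$; the jumps of a Poisson process with intensity $\prod_{l:X_l>s}\{1-|u(Z_l)|\}\,ds\,\nu_s(du)$; and, at each failure time $X_i$, a jump $U_i$ with law proportional to* (7). *The marginal likelihood given the covariates, omitting the censoring factor, is*

$$\prod_{i:\Delta_i\ne0}\ell_i\ \exp\Big\{-\int_0^\tau\Big[\sum_{l:X_l>s}|a(s,Z_l)|+\int\Big(1-\prod_{l:X_l>s}\{1-|u(Z_l)|\}\Big)\nu_s(du)\Big]ds\Big\}.\tag{8}$$

**Proof.** Given $A$, each individual contributes the probability of surviving up to its exit time. A failure also contributes $A_{\Delta_i}(dX_i|Z_i)$. Expand the latter factors by (6). Distinct failures use distinct Poisson points, so the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4) replaces the sums by integrals over added points. The survival factors of the added points give (7). Those of the remaining points tilt the Poisson intensity as stated. Their expectation, together with the drift, gives the exponential in (8). □

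The *stratified beta process prior* $\Pi_m$ is the following special case. There is no drift. For each cell $b$ and cause $j$, jumps of size $x$ affecting only that cell and cause arrive with intensity

$$k^{-1}c_m\,x^{-1}(1-x)^{c_m-1}\,dx\,ds,\qquad c_m=m^{-3/4}.$$

In each cell the overall hazard is thus a beta process whose jumps are marked by causes, as in James (2006). The prior on $Q$ is the Dirichlet process with Lebesgue base measure.

## 5. BvM theorem

We first give the positive result.

**Theorem 2.** *Assume* (A) *and* (C) *and use the prior $\Pi_m$. Then $\sqrt n(F^*-\widehat F_n)\mid\text{data}\to_d\mathbb W$ in probability. Moreover:*

(i) *If $\alpha_0$ does not depend on $z$, the BvM theorem holds, whatever the dimension.*

(ii) *If $m\asymp n/\log^2n$ and* (B) *holds with $\beta+\gamma>d/2$, the BvM theorem holds. The bias of the posterior mean of $F$ is $o(n^{-1/2})$, uniformly over the laws satisfying* (A) *and* (B).

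(iii) *If $m\asymp n/\log^2n$ and* (B) *holds, then $\mathrm E\|F^*-F\|=O\{n^{-1/2}+(\log^2n/n)^{(\beta+\gamma)/d}\}$.*

Apart from the case of equality, no procedure can weaken the condition $\beta+\gamma>d/2$ and remain uniformly root-$n$ consistent. To see this, let censoring occur with some probability at a uniform time in $(0,\tau/2)$, and failure with some probability at a uniform time in $(\tau/2,\tau)$. This submodel is the missing data model, for which the minimax rate is slower than $n^{-1/2}$ when $\beta+\gamma<d/2$ (Robins et al., 2009).

Since $\beta,\gamma\le1$, part (ii) stops at $d=3$. One might expect smoother hazards and a better Lévy measure to take it further. The next theorem shows that they cannot.

Let $\mathcal P$ be the family of laws with $Q$ uniform and

$$\alpha_j(t,z)=p(z)/k\quad(j\ge1),\qquad\alpha_0(t,z)=1-p(z),\tag{9}$$

where $p$ is either a constant in $[1/8,3/4]$ or one of the functions

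$$p_{\phi,r}(z)=\tfrac12-\tfrac18\cos(\phi+z_r),\qquad\phi\in[0,2\pi),\quad r=1,\dots,d.$$

The overall exit hazard is one, and $p(z)$ is the conditional probability that an exit is a failure. The true marginal survival probability is $\theta(p)=\int e^{-\tau p(z)}dz$.

**Theorem 3.** *Let $d\ge1$, and consider any sequence of NTR priors, one for each sample size.*

(i) *For every $\rho>2/d$ there is a fixed law in $\mathcal P$ at which the posterior of $\theta$ does not contract at rate $n^{-\rho}$.*

(ii) *If the posterior of $\theta$ contracts at rate $n^{-1/2}$ at every constant $p\in[1/8,3/4]$, then*

$$\liminf_{n\to\infty}\ n^{2/d}\sup_{\mathcal P}\big|\mathrm E_p\,\mathrm E(\theta^*\mid\text{data})-\theta(p)\big|>0.$$

Combining the two theorems gives the threshold.

**Corollary 1.** *Let $\mathcal H\supset\mathcal P$ be any class of laws satisfying* (A) *and* (B) *with $\beta=\gamma=1$.*

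(a) *There is a sequence of NTR priors for which the BvM theorem holds throughout $\mathcal H$, and the posterior mean has bias $o(n^{-1/2})$ uniformly on $\mathcal H$, if and only if $d\le3$.*

(b) *For $d\ge5$, no sequence of NTR priors satisfies the BvM theorem throughout $\mathcal H$.*

(c) *For $d\ge4$, consider the exponents $\rho$ for which some sequence of NTR posteriors of $\theta$ contracts at rate $n^{-\rho}$ throughout $\mathcal H$. Their supremum is $2/d$.*

One may take $\mathcal H=\mathcal P$, a finite union of regular one-parameter models. The obstruction therefore comes from the priors and not from the difficulty of the estimation problem.

**Remark 1.** Theorem 3 also covers the regression form of the model of De Blasi and Hjort (2009), namely $dA_j(t|z)=p_j(t,z)\,dA(t|z)$ with $A$ NTR and *any* independent prior on the $p_j$. The likelihood factorizes, the posterior of $A$ is that of the case $k=1$, and $\theta$ does not involve the $p_j$.

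## 6. Proofs of results in Sections 3 and 5

The letters $C$ and $c$ denote positive constants that may change from line to line.

### 6.1. Proof of Theorem 1

Put $s_n=n/m$. By (A), both $\mathrm ER_b(0)$ and $\mathrm ER_b(\tau)$ lie between constant multiples of $s_n$. For a sufficiently small $\kappa>0$, let

$$\Omega_n=\Big\{\kappa s_n\le R_b(\tau)\le R_b(0)\le s_n/\kappa\ \text{ for all }b,\quad\Big|n^{-1}\sum_i\xi_i-1\Big|\le n^{-1/4}\Big\}.$$

Chernoff's bound gives $\Pr(\Omega_n^c)\le2me^{-cs_n}+2e^{-c\sqrt n}$. By (C), this tends to zero faster than any power of $n$.

*An exact expansion.* Taking the differential of $s\mapsto\widehat F_j(s|b)+\widehat S(s|b)\bar P_j(s,t|b)$ gives the Duhamel identity (Gill and Johansen, 1990)

$$\widehat F_j(t|b)-\bar P_j(0,t|b)=\sum_{l=1}^k\int_0^t\widehat S(s-|b)\,[I\{l=j\}-\bar P_j(s,t|b)]\,[d\widehat A_l(s|b)-\bar\alpha_l(s,b)ds].\tag{10}$$

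Almost surely there are no ties before $\tau$, so $R_b(s)=R_b(0)\widehat S(s-|b)\widehat G(s-|b)$. Multiply (10) by $R_b(0)$ and sum over cells. On $\Omega_n$ this yields

$$n^{-1/2}\Big(\sum_i\xi_i\Big)(F^\xi-\bar F)=\bar L_n+r_n,\qquad\bar L_n=n^{-1/2}\sum_i\xi_i\bar\psi(O_i),\tag{11}$$

where

$$r_{nj}(t)=n^{-1/2}\sum_b\sum_{i\in b}\xi_i\sum_{l=1}^k\int_0^te_b(s)\,[I\{l=j\}-\bar P_j(s,t|b)]\,d\bar M_{il}(s),$$

$$e_b(s)=\iota_b(s)\Big\{\frac1{\widehat G(s-|b)}-\frac1{\bar G(s|b)}\Big\},\qquad\iota_b(s)=I\{R_b(s)\ge\kappa s_n,\ R_b(0)\le s_n/\kappa\}.$$

*The remainder.* Condition on the weights and the cell labels, but not on the exact covariates. In the filtration of the counting processes, the $\bar M_{il}$ are orthogonal martingales with variation processes $\int Y_i\bar\alpha_l\,ds$. The indicator $\iota_b$ is predictable and nonincreasing. When $\iota_b(s)=1$, we have $\widehat G(s-|b)\ge\kappa^2$ and

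$$\frac{\widehat G(s-|b)}{\bar G(s|b)}-1=-\sum_{i\in b}\xi_i\int_{[0,s)}\iota_b(v)\,\frac{\widehat G(v-|b)}{\bar G(v|b)}\,\frac{d\bar M_{i0}(v)}{R_b(v)}.$$

Hence the conditional mean of $e_b(s)^2$ is at most $Cs_n^{-2}\sum_{i\in b}\xi_i^2$. For uniformly bounded deterministic functions $g_{lb}$, Doob's inequality now gives

$$\mathrm E\sup_t\Big|n^{-1/2}\sum_b\sum_{i\in b}\xi_i\sum_l\int_0^te_bg_{lb}\,d\bar M_{il}\Big|^2\le\frac C{ns_n^2}\sum_b\mathrm E\Big(\sum_{i\in b}\xi_i^2\Big)^2\le\frac C{s_n}.$$

By (1) and Fubini's theorem, $r_{nj}(t)$ is one such martingale minus an integral over $v\in[0,t]$ of others. The latter have $g_{lb}(s)=\bar S(v|b)\bar\alpha_j(v,b)/\bar S(s|b)$ and are evaluated at time $v$. Therefore $\mathrm E\|r_n\|^2\le C/s_n$.

*The linear term.* For a process of the form $f_t(O)=g(O)I\{X\le t\}+\int_0^t\chi_v(O)dv$, we have

$$\mathrm E\sup_t\Big|n^{-1/2}\sum_i\xi_i\{f_t(O_i)-\mathrm Ef_t\}\Big|^2\le C\Big(\mathrm Eg^2+\int_0^\tau\mathrm E\chi_v^2\,dv\Big).\tag{12}$$

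For the integral part this follows from the Cauchy–Schwarz inequality. For the other part, write $\xi(f_t-\mathrm Ef_t)=(\xi f_t-\mathrm Ef_t)-(\xi-1)\mathrm Ef_t$. The second term is immediate. For the first, symmetrize, order the observations by $X_i$, and apply Doob's inequality to the random signs.

The process $\psi_{jt}+F_j(t)$ has this form, with $g=I\{\Delta=j\}/G(X|Z)$ and

$$\chi_v=S(v|Z)\alpha_j(v,Z)\Big\{1-\sum_{l\ge1}\int_0^v\frac{dM_l(s)}{y(s|Z)}\Big\}-\frac{Y(v)\alpha_j(v,Z)}{G(v|Z)}.$$

The same holds with bars. All these functions are uniformly bounded, and $\mathrm E\bar\psi=\mathrm E\psi=0$. Thus $\mathrm E\|\bar L_n\|^2\le C$. Since $\|F^\xi-\bar F\|\le1$, equation (11) gives, uniformly under (A),

$$\mathrm E\|\sqrt n(F^\xi-\bar F)-\bar L_n\|\le C(s_n^{-1/2}+n^{-1/4}).$$

This proves the assertion on $\mathrm EF^\xi$.

Conditional expectations on partitions of vanishing diameter converge in $L_1$. By (4), $\bar\alpha_l\to\alpha_l$ in $L_1(dt\times Q)$. It follows that $\bar S\to S$ and $\bar G\to G$, uniformly in $t$, in $Q$-probability. By bounded convergence, $\bar g\to g$ and $\bar\chi\to\chi$ in mean square. Applying (12) to the difference proves (5).

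*The bias.* For $z\in b$, the computation leading to (10) gives

$$P_j(0,t|z)-\bar P_j(0,t|b)=\sum_{l=1}^k\int_0^t[I\{l=j\}-\bar P_j(s,t|b)]\,\frac{y(s|z)\{\alpha_l(s,z)-\bar\alpha_l(s,b)\}}{G(s|z)}\,ds.$$

By (4), the numerator of the fraction has $Q$-average zero over $b$. When averaging, we may therefore replace $1/G(s|z)$ by $1/G(s|z)-1/G(s|z_b)$, for a fixed point $z_b\in b$. This difference vanishes if $\alpha_0$ does not depend on $z$. Under (B) it is $O(h^\gamma)$, while $\alpha_l-\bar\alpha_l=O(h^\beta)$. □

### 6.2. Proof of Theorem 2

We couple the posterior with the exponentially weighted estimator, following the Bayesian bootstrap of Lo (1993). Let $Y_b(s)=\sum_{i\in b}Y_i(s)$ and $n_b=Y_b(0)$.

By Proposition 1, a failure $i\in b$ produces a jump for cause $\Delta_i$ with law $\mathrm{beta}(1,c_m+Y_b(X_i)-1)$. The total size $v_b$ of the other jumps in the cell has posterior mean $\int_0^\tau c_m/\{c_m+Y_b(s)\}\,ds$. The cell probabilities are independent of these jumps and are Dirichlet with parameters $n_b+1/m$.

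Take standard exponentials $\xi_i$ and independent gamma variables $\zeta_b$ of shape $c_m$. By beta–gamma independence, the ratios $\xi_i/\{R_b(X_i)+\zeta_b\}$ are independent and have the required beta laws. They are also independent of $R_b(0)+\zeta_b$. Multiply this last variable by an independent $\mathrm{beta}(n_b+1/m,\,c_m-1/m)$ variable and call the result $R_b^*$. The normalized $R_b^*$ have the required Dirichlet law, and $\mathrm E|R_b^*-R_b(0)|\le2c_m$.

Work on the intersection of the events $\Omega_n$ for the two choices of weights. The vectors of cell probabilities used by $F^*$ and $F^\xi$ differ in $\ell_1$ by at most $Cn^{-1}\sum_b|R_b^*-R_b(0)|$. By the Duhamel identity, two cumulative incidence functions differ by at most the total variation of the difference of their hazards. In cell $b$ this is at most

$$v_b+\zeta_bR_b(0)/R_b(\tau)^2\le v_b+C\zeta_b/s_n.$$

Taking expectations, and adding the negligible contribution of the complementary event, we obtain

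$$\mathrm E\|F^*-F^\xi\|\le Cmc_m/n=O(n^{-3/4}).\tag{13}$$

Apply (5) with both choices of weights and subtract. Together with (13), this gives

$$\mathrm E\Big\|\sqrt n(F^*-\widehat F_n)-n^{-1/2}\sum_i(\xi_i-1)\psi(O_i)\Big\|\to0.$$

Each $t\mapsto\psi_{jt}$ is a difference of two uniformly bounded nondecreasing processes, so the class $\{\psi_{jt}\}$ is Donsker by bracketing. For a Donsker class, the multiplier process with centered exponential multipliers converges conditionally in probability to the same limit as the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). This proves the first assertion.

By (5), statement (3) follows whenever $\|\bar F-F\|=o(n^{-1/2})$. Parts (i)–(iii) now follow from Theorem 1 and (13), since $h\asymp(\log^2n/n)^{1/d}$ in (ii) and (iii). □

### 6.3. Proof of Theorem 3

We first construct the posterior draws under all members of $\mathcal P$ from a single random function.

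Under (9), the design $\mathcal D=(Z_i,X_i)_{i\le n}$ has a law that does not depend on $p$. Given $\mathcal D$, let $B\subset\{1,\dots,n\}$ contain each $i$ independently with probability $p(Z_i)$. Let $D_i$ be independent uniform causes. The data are obtained by setting $\Delta_i=D_i$ if $i\in B$ and $X_i<\tau$, and $\Delta_i=0$ otherwise.

In Proposition 1, the Poisson part depends only on $\mathcal D$. The law of $U_i$ depends only on $\mathcal D$ and $\Delta_i$. We may therefore draw the following before drawing $B$:

- a posterior draw $Q^*$;
- the probability $S_0(z)$ of surviving the drift and the Poisson part up to $\tau$;
- for every $i$ with $X_i<\tau$, the cause $D_i$ and the jump $U_i$ that would be used if $\Delta_i=D_i$.

Put $U_i=0$ when $X_i=\tau$. A posterior draw of $\theta$ is then $H(B)$, where

$$H(B)=\int S_0(z)\prod_{i\in B}\{1-|U_i(z)|\}\,Q^*(dz)=\sum_{K:\,K\cap B=\emptyset}\mu_K,\tag{14}$$

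$$\mu_K=\int S_0\prod_{i\in K}|U_i|\prod_{i\notin K}(1-|U_i|)\,dQ^*,\qquad K\subset\{1,\dots,n\}.$$

The coefficients $\mu_K$ are nonnegative and sum to at most one. The law of $(\mathcal D,H)$ does not depend on $p$. Nothing else about the prior will be used.

Define the influence of individual $i$ by

$$I_i(B)=H(B\setminus\{i\})-H(B\cup\{i\})=\sum_{K\ni i,\ K\cap B\subset\{i\}}\mu_K.$$

It is nonnegative, nonincreasing in $B$, and does not depend on whether $i\in B$. Let $B_0$ contain each index independently with probability $1/4$, independently of $(\mathcal D,H)$, and put

$$V=\sum_{i\notin B_0}I_i(B_0)^2.$$

Contraction is a statement in probability, whereas we want to compare expectations. The following lemma makes this possible. The first half of its proof is an anti-concentration argument of Littlewood–Offord type.

**Lemma 1.** *If the posterior contracts at rate $\varepsilon_n$ at $p\equiv1/8$, then $V=O_p(\varepsilon_n^2)$.*

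**Proof.** We first bound $W=\sum_{i\in B_0}a_i^2$, where $a_i=I_i(B_0)$. Condition on $(H,B_0)$ and suppose $W>0$. With independent uniform variables $v_i$, define

$$B_-=\{i\in B_0:v_i\le\tfrac12\},\qquad B_+=\{i\in B_0:v_i\le\tfrac12+a_i/(2\sqrt W)\}.$$

The density of the law of $B_+$ with respect to that of $B_-$ has second moment $\prod_{i\in B_0}(1+a_i^2/W)\le e$. Since influences are nonincreasing,

$$H(B_-)-H(B_+)\ge\Sigma:=\sum_{i\in B_+\setminus B_-}a_i.$$

Here $\mathrm E\Sigma=\sqrt W/2$ and $\mathrm E\Sigma^2\le3W/4$. The Paley–Zygmund inequality gives $\Pr(\Sigma\ge\sqrt W/4)\ge1/12$. On that event, one of $H(B_-)$ and $H(B_+)$ is at distance at least $\sqrt W/8$ from $\theta(1/8)$.

Let $\varpi$ be the conditional probability that $|H(B_-)-\theta(1/8)|\ge\sqrt W/8$. By the Cauchy–Schwarz inequality, the corresponding probability for $B_+$ is at most $\sqrt{e\varpi}$. Thus $\varpi+\sqrt{e\varpi}\ge1/12$, and $\varpi$ exceeds a positive absolute constant. Consequently, for every $\lambda>0$,

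$$\Pr(W>64\lambda^2\varepsilon_n^2)\le C\Pr\{|H(B_-)-\theta(1/8)|>\lambda\varepsilon_n\}.$$

Unconditionally, $H(B_-)$ is a posterior draw under $p\equiv1/8$. Hence $W=O_p(\varepsilon_n^2)$.

To pass from $W$ to $V$, fix $\lambda>0$ and put

$$J_i(B)=\min\Big\{\frac{I_i(B)^2}{\lambda\varepsilon_n^2},1\Big\},\qquad V_\lambda(B)=\sum_{i\notin B}J_i(B),\qquad W_\lambda(B)=\sum_{i\in B}J_i(B).$$

For $i\notin B$ we have

$$J_i(B\cup\{i\})=J_i(B),\qquad W_\lambda(B\cup\{i\})\le W_\lambda(B)+1,\qquad\Pr(B_0=B)=3\Pr(B_0=B\cup\{i\}).$$

Summing over the pairs $(B,i)$ gives

$$\mathrm E[V_\lambda(B_0)I\{W_\lambda(B_0)\le1\}]\le3\,\mathrm E[W_\lambda(B_0)I\{W_\lambda(B_0)\le2\}].$$

If $V\ge\lambda\varepsilon_n^2$, then $V_\lambda(B_0)\ge1$. Also $W_\lambda(B_0)\le W/(\lambda\varepsilon_n^2)$. Therefore

$$\Pr(V\ge\lambda\varepsilon_n^2)\le4\,\mathrm E\min\{W/(\lambda\varepsilon_n^2),2\}.$$

By tightness of $W/\varepsilon_n^2$, the right side tends to zero as $\lambda\to\infty$, uniformly in $n$. □

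When $p\ge1/4$, we can generate $B$ by enlarging $B_0$. Each $i\notin B_0$ is left out independently with probability $x(Z_i)=\frac43\{1-p(Z_i)\}$. The conditional mean of the posterior draw is then

$$\bar H(p):=\mathrm E_p[H(B)\mid\mathcal D,H,B_0]=\sum_{K:\,K\cap B_0=\emptyset}\mu_K\prod_{i\in K}x(Z_i).\tag{15}$$

Since $I_i(B)\le I_i(B_0)$, the Efron–Stein inequality bounds the conditional variance by $V/4$. Under the hypothesis of Lemma 1, it follows that

$$\bar H(p)-\theta(p)=O_p(\varepsilon_n)\tag{16}$$

at every $p\ge1/4$ at which the posterior contracts at rate $\varepsilon_n$.

Let $p_{\phi,0}$ be the constant $\frac12-\frac18\cos\phi$, and define

$$\Gamma_n=\sum_{r=1}^d\frac1{2\pi}\int_0^{2\pi}\{\bar H(p_{\phi,0})-\bar H(p_{\phi,r})\}\,d\phi.$$

The same contrast of the true values vanishes, because translation in $\phi$ gives

$$\int_0^{2\pi}\theta(p_{\phi,r})\,d\phi=\int_0^{2\pi}\theta(p_{\phi,0})\,d\phi.\tag{17}$$

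The next lemma shows that the posterior cannot reproduce this identity.

**Lemma 2.** *We always have $\Gamma_n\ge0$. Suppose that the posterior contracts at rate $\varepsilon_n\to0$ at every constant $p\in[1/8,3/4]$. Then for each integer $q\ge2$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\Pr\big\{\Gamma_n\ge c\,(n^q\varepsilon_n^2)^{-2/(d(q-1))}\big\}\ge\tfrac12.$$

**Proof.** For $p=p_{\phi,r}$ we have

$$x(z)=\tfrac23+\tfrac16\cos(\phi+z_r)=\sum_{\sigma=-1}^1w_\sigma e^{\mathrm i\sigma(\phi+z_r)},\qquad w_0=\tfrac23,\quad w_{\pm1}=\tfrac1{12}.$$

Expand the products in (15) and integrate over $\phi$. This gives

$$\Gamma_n=\sum_{K\cap B_0=\emptyset}\mu_K\sum_{r=1}^d\ \sum_{\substack{\sigma\in\{-1,0,1\}^K\\ \sum_i\sigma_i=0}}\Big(\prod_{i\in K}w_{\sigma_i}\Big)\Big\{1-\cos\sum_{i\in K}\sigma_iZ_{ir}\Big\}.$$

Every term is nonnegative. Let $\operatorname{diam}K$ be the diameter of $\{Z_i:i\in K\}$. Keep only the sets with $|K|=q$, and only the vectors $\sigma$ supported on a pair attaining the diameter. Since $1-\cos t\ge t^2/3$ on $[-1,1]$,

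$$\Gamma_n\ge\frac{(2/3)^{q-2}}{216}\sum_{|K|=q,\ K\cap B_0=\emptyset}\mu_K\,(\operatorname{diam}K)^2.\tag{18}$$

We next show that these sets carry positive mass. Let $\pi_{nq}$ be the sum of $\mu_K$ over the sets of size $q$ disjoint from $B_0$. By (15) and (16) for constant $p$,

$$\sum_{q\ge0}\pi_{nq}x^q\to_pe^{-\tau+3\tau x/4}\qquad\text{for each }x\in[1/3,1].$$

Every subsequence has a further subsequence along which this holds almost surely at all rational $x\in[1/3,1)$. The coefficients lie in $[0,1]$, so every coordinatewise limit has this generating function. By uniqueness of power series,

$$\pi_{nq}\to_p\pi_q:=e^{-\tau}(3\tau/4)^q/q!>0.\tag{19}$$

Finally, this mass cannot sit on sets of very small diameter. Let $\mathcal C$ be the set of indices $i$ such that at least $q-1$ other covariates lie within distance $\delta$ of $Z_i$. Then $\mathrm E|\mathcal C|\le n^q(2\delta)^{d(q-1)}$, and

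$$\sum_{\substack{|K|=q,\ K\cap B_0=\emptyset\\ \operatorname{diam}K\le\delta}}\mu_K\le\sum_{i\in\mathcal C\setminus B_0}I_i(B_0)\le(|\mathcal C|V)^{1/2}.\tag{20}$$

Choose $\delta=\eta(n^q\varepsilon_n^2)^{-1/(d(q-1))}$, so that $\mathrm E|\mathcal C|\le(2\eta)^{d(q-1)}\varepsilon_n^{-2}$. By Lemma 1 and Markov's inequality, we can fix $\eta>0$ so that the right side of (20) is at most $\pi_q/4$ with probability at least $3/4$, for all large $n$. By (19), sets of diameter greater than $\delta$ then carry mass at least $\pi_q/4$ with probability at least $1/2$. Substitution in (18) completes the proof. □

*Proof of part* (ii). Lemma 2 with $q=2$ and $\varepsilon_n=n^{-1/2}$ gives $\mathrm E\Gamma_n\ge cn^{-2/d}$ for large $n$. On the other hand, $\mathrm E\bar H(p)$ is the expectation of the posterior mean under $p$. By (17), $\mathrm E\Gamma_n$ is at most $2d$ times the supremum of the absolute bias over $\mathcal P$. This proves (ii).

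*Proof of part* (i). Suppose that the posterior contracts at rate $n^{-\rho}$ throughout $\mathcal P$, and choose $2/d<\rho_2<\rho_1<\rho$. For fixed $r\in\{0,\dots,d\}$, put

$$g_n(\phi)=\tfrac12\{\bar H(p_{\phi,r})-\theta(p_{\phi,r})\},\qquad E_n=\{\phi\in[0,2\pi):|g_n(\phi)|>n^{-\rho_1}\}.$$

By (16) and dominated convergence, the Lebesgue measure $|E_n|$ tends to zero in probability. We use analyticity to control the contribution of this exceptional set.

The function $g_n$ is entire and $2\pi$-periodic. On the strip $|\operatorname{Im}\phi|\le1$, the cosines have modulus at most $\cosh1<2$. Hence $|x(z)|\le1$ and $\operatorname{Re}p_{\phi,r}(z)\ge0$ there, which gives $|g_n|\le1$.

Consider the cylinder $0<\operatorname{Im}\phi<1$, with real parts taken modulo $2\pi$. Harmonic measure from a point at height $v$ gives mass $1-v$ to the real circle. Its density on that circle is bounded by a constant $C_v$. Since $\log|g_n|$ is subharmonic and nonpositive,

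$$\log|g_n(\phi+\mathrm iv)|\le-(1-v-C_v|E_n|)\,\rho_1\log n\qquad\text{for all real }\phi.$$

Fix $v>0$ with $(1-2v)\rho_1>\rho_2$. With probability tending to one, $|g_n|\le n^{-\rho_2}$ on the whole line $\operatorname{Im}\phi=v$. By Cauchy's theorem and periodicity, the average of $g_n$ over a period of this line equals its average over $[0,2\pi]$. Together with (17), this gives

$$\Pr(\Gamma_n\le4d\,n^{-\rho_2})\to1.$$

By Lemma 2, however, $\Gamma_n\ge c\,n^{-2(q-2\rho)/(d(q-1))}$ with probability bounded away from zero. As $q\to\infty$, the exponent $2(q-2\rho)/(d(q-1))$ tends to $2/d<\rho_2$. A sufficiently large fixed $q$ gives a contradiction. □

**Remark 2.** The proof uses only representation (14). It therefore also applies to averages over $z$ of the conditional product-limit estimators of Beran (1981). The smoothing weights may be any nonnegative functions of the covariates and exit times that do not use the failure indicators.

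## 7. Treatment for a prior not depending on the sample size

The partition in Theorem 2 changes with $n$. A hyperprior removes this dependence. Let $\Pi$ be the mixture of the priors $\Pi_m$ over $m\in\{2^d,2^{2d},\dots\}$, with weights proportional to $\exp(-m\log^2m)$.

**Theorem 4.** *Assume* (A) *and $\Pr(\Delta\ne0)>0$. Suppose that either $\alpha_0$ does not depend on $z$, or* (B) *holds with $\beta+\gamma>d/2$. Then the BvM theorem holds under the single prior $\Pi$.*

**Proof.** Let $N$ be the number of failures and $N_b$ the number in cell $b$. The prior on $Q$ is the same for all $m$. By (8), the relevant marginal likelihood is

$$\mathcal L_m=\prod_b\prod_{i\in b:\,\Delta_i\ne0}\frac{c_m/k}{c_m+Y_b(X_i)-1}\ \exp\Big\{-\sum_b\int_0^\tau\sum_{r=0}^{Y_b(s)-1}\frac{c_m}{c_m+r}\,ds\Big\}.$$

The exponential lies between $e^{-\tau n}$ and $1$.

In a cell with $N_b\ge1$, the numbers at risk at the failure times are distinct positive integers. The product of the denominators is therefore at least $c_m(N_b-1)!\ge c_m2^{-N_b}N_b!$. Using $\prod_bN_b!\ge N!/m^N$ and $n^N/N!\le e^n$, we obtain, for every $m$,

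$$\log\mathcal L_m\le N\log(m^{1/4}/n)+m\log m+2n.$$

Let $m_n$ be the largest admissible value not exceeding $n/\log^2n$. With probability tending to one, $N\ge cn$ and every cell of this partition contains at most $Cn/m_n$ individuals. On that event,

$$\log\mathcal L_{m_n}\ge N\log(m_n^{1/4}/n)-Cn.$$

Since $m_n\log^2m_n\le n$, the log posterior odds of $m$ against $m_n$ are at most

$$\tfrac14N\log(m/m_n)+m\log m-m\log^2m+Cn.$$

Choose a sufficiently large constant $\lambda$. For $m<m_n/\lambda$, this bound is at most $-n$, and there are $O(\log n)$ such values. For $m>\lambda m_n$, we have $m\log^2m-m\log m\ge cn\,m/m_n$, so the bound is at most $-cn\,m/(2m_n)$. Summing shows that the posterior probability of $m/m_n\in[1/\lambda,\lambda]$ tends to one.

This range contains only the sequences $m=2^{id}m_n$ with $i$ in a fixed finite set. By Theorem 2, each of them satisfies (3), with the same centering and limit. Hence so does their posterior mixture. □

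## 8. Concluding remarks

Independent increments make a prior conjugate, and they also give its posterior the form (14). With up to three continuous covariates and Lipschitz hazards, this costs nothing to first order. With five or more and covariate-dependent censoring, it rules out root-$n$ contraction over any class containing $\mathcal P$, however the Lévy measure is chosen. Theorem 2(i) shows that the barrier disappears for marginal incidence when censoring does not depend on the covariates.

The lower bound does not cover mixtures of NTR priors, such as a proportional hazards model with a prior on the regression function. Nor does it cover priors that link the failure hazards to the censoring or covariate law. It shows that some such departure from the class of Section 4 is needed in higher dimension.

Two questions remain open. For $d=4$, we exclude the BvM theorem together with uniformly negligible bias, but we do not exclude the weak convergence (3) by itself. For $d\le3$, our priors either depend on $n$ or are mixtures, and we do not know whether a single unmixed NTR prior suffices.
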